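\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\op}{\mathrm{op}}
\newcommand{\EqvCont}{\mathrm{EqvCont}}
\newcommand{\Hom}{\mathrm{Hom}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\T}{\mathsf T}

\title{Categorical Equivariant Deep Learning without Averaging:\\
The Quivers That Admit Universal Approximation Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Categorical Equivariant Deep Learning without Averaging}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The universal approximation theorem for category-equivariant neural networks rests on an averaging assumption. On the path category of a quiver, this assumption forces the output features to form an injective representation. We remove it and determine exactly what remains true. On a finite connected acyclic quiver, exactly equivariant networks are dense in the continuous equivariant maps, for all finite-dimensional input and output features, if and only if the constant representation is preprojective or preinjective. These quivers form six explicit families and their opposites. They include all hierarchies and infinitely many quivers of wild representation type. On them, finitely many ordinary perceptrons with fixed polynomial gates suffice. On every other acyclic quiver, there are features for which no locally Lipschitz or o-minimally definable equivariant architecture is universal.
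\end{abstract}

\section{Introduction}

For a compact group, equivariance costs nothing in approximation power: one approximates the target by an arbitrary network and averages over the group \cite{Yarotsky}. Categorical equivariant deep learning \cite{CENN} extends equivariance to non-invertible transformations, such as restriction, coarsening and the passage of time. Features become functors, and equivariant maps become natural transformations. However, a category generally has no averaging operator. The universal approximation theorem (UAT) of \cite{CENN} therefore assumes one, under the name of equivariant compilation (EC). This leaves open which categories have a UAT for all features.

We answer this question for the finite categories that are freely generated by their arrows, that is, for acyclic quivers. Table~\ref{tab:examples} shows some instances of the answer.

\begin{table}[!h]
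\centering
\caption{Equivariant universal approximation for some common structures.}\label{tab:examples}
\begin{tabular}{l@{\quad}l@{\quad}l}
\hline
\textbf{Structure} & \textbf{Quiver} & \textbf{UAT for all features}\\
\hline
Sequence, zigzag & path & holds\\
Hierarchy & rooted tree, either direction & holds\\
Hub, $r$ inputs and $s$ outputs & star & holds iff $\min(r,s)\le1$\\
Sheaf on a connected graph & face poset & holds iff the graph is a path\\
Independent parallel routes & undirected cycle & fails\\
\hline
\end{tabular}
\end{table}

Our contributions are the following.
\begin{enumerate}
\item We classify the acyclic quivers that have a UAT for all finite-dimensional features. The criterion involves a single representation, the constant one.
\item On each such quiver we construct a universal architecture that is equivariant for all values of its weights. For six of the twelve families, it represents every continuous equivariant map exactly when its perceptrons are replaced by continuous functions.
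\item On every other acyclic quiver we construct a continuous equivariant map that no standard equivariant network approximates, even at one input.
\end{enumerate}

The closest earlier results are the UAT of Maruyama \cite{CENN}, its counterpart for group actions on posets \cite{OENN}, and the coalgebraic UAT of Ma\v{s}ulovi\'c \cite{Masulovic}. All three proceed by symmetrization. For compact groups, Yarotsky \cite{Yarotsky} combines fixed polynomial equivariants with ordinary networks, and our architecture is modelled on his. Tensor product layers appear in \cite{Kondor}. On the algebraic side, Kinser's work on tensor products \cite{Kinser} and the study of set-realizable representations \cite{BBOS} show that nonlinear questions about quivers depend on the orientation, and that rooted trees behave well even when they are wild. Our reduction procedure is inspired by the differentiation of posets of Nazarova and Roiter \cite{NR}, and our counterexamples by band modules \cite{BR}. Lemma~\ref{lem:ridge} is related to the regularity theory of ridge functions \cite{AI} and to Ehrenpreis' fundamental principle \cite{Ehrenpreis}; we prove it directly.

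Section~\ref{sec:nets} defines the networks. Section~\ref{sec:uat} states the theorem and outlines its proof, and Section~\ref{sec:conc} concludes. Appendix~\ref{app:proof} contains the complete proof. Appendix~\ref{app:spec} treats hierarchies, sheaves and tame quivers.

\section{Category-Equivariant Networks on Quivers}\label{sec:nets}

Throughout, $Q$ is a finite connected quiver without oriented cycles, and $Q^\op$ is obtained by reversing its arrows. Vector spaces other than function spaces are real and finite-dimensional. We refer to \cite{ASS} for background on quivers.

\subsection{Feature functors and continuous equivariance}

\begin{definition}[Continuous equivariant maps]
A \emph{feature functor} $X$ is a representation of $Q$: a space $X_a$ for each vertex $a$ and a linear map $X(u):X_a\to X_b$ for each arrow $u:a\to b$. A family of maps $\Phi_a:X_a\to Y_a$ is \emph{equivariant}, or \emph{natural}, if
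\begin{equation}\label{eq:nat}
Y(u)\circ\Phi_a=\Phi_b\circ X(u)\qquad\text{for all }u:a\to b.
\end{equation}
We write $\EqvCont(X,Y)$ for the space of continuous equivariant families, with the topology of uniform convergence on compact sets.
\end{definition}

This is the setting of \cite{CENN} for a path category with one-point bases. Functors are contravariant there, which makes no difference because our theorem is symmetric in $Q$ and $Q^\op$. The arrow bundle $Y_\downarrow$ of \cite{CENN} is coinduced, hence injective. Thus (EC), which makes $Y$ a retract of $Y_\downarrow$, can hold only for injective $Y$.

The \emph{constant representation} $\one$ has $\R$ at every vertex and the identity on every arrow. It is indecomposable. Recall that an indecomposable representation is \emph{preinjective} if it is an iterated Auslander--Reiten translate of an injective one, and \emph{preprojective} if its dual is preinjective over $Q^\op$.

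\subsection{Gated layers and networks}

\begin{definition}[Gated equivariant network]\label{def:net}
A \emph{gated layer} from $X$ to $Y$ consists of a space $M$ and a formula
\[
(\Gamma g)_a(x)=\sum_q g(qx)\,p_{a,q}(x)\qquad(x\in X_a)
\]
that gives an equivariant family for every continuous $g:M\to\R$. The sum runs over finitely many linear maps $q:X_a\to M$, and the $p_{a,q}:X_a\to Y_a$ are polynomial maps. An \emph{architecture} is a finite list $\Gamma_1,\dots,\Gamma_n$ of gated layers. Its \emph{networks} with activation $\alpha$ are the maps $\sum_j\Gamma_jg_j$, where the $g_j$ are perceptrons with one hidden layer and activation $\alpha$.
\end{definition}

Only the perceptrons are trained, and their weights are unconstrained. Informally, a gated layer applies one shared perceptron to several linear views of the input and multiplies the results by fixed polynomial features.

\section{Category-Equivariant Universal Approximation}\label{sec:uat}

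We first describe the quivers that will occur. Take a vertex $o$ and three \emph{arms} $\mathsf A,\mathsf B,\mathsf C$, which are paths starting at $o$, possibly without arrows. An arrow is \emph{inward} if it points towards $o$, and \emph{outward} otherwise. Arm $\mathsf A$ has $m$ arrows, all inward. Arms $\mathsf B$ and $\mathsf C$ have $k$ and $l$ outward arrows. Unless Table~\ref{tab:shapes} says otherwise, they also have any number of inward arrows, in any positions. Where the table allows it, an arbitrary tree of inward arrows may be attached at the far end of an arm. For example, shape I is an arbitrarily oriented path with an inward tree at each end.

\begin{table}[!h]
\centering
\caption{The six shapes.}\label{tab:shapes}
\begin{tabular}{l@{\quad}c@{\quad}c@{\quad}c@{\quad}l@{\quad}l}
\hline
\textbf{Shape} & $m$ & $k$ & $l$ & \textbf{Inward arrows on} $\mathsf C$ & \textbf{Trees allowed on}\\
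\hline
I & 0 & any & any & any number & $\mathsf B$, $\mathsf C$\\
II & any & 1 & 1 & any number & $\mathsf B$, $\mathsf C$\\
III & 1 & any & 1 & none & $\mathsf B$\\
IV & 1 & 2 & 1 & any number & $\mathsf B$\\
V & 2 & 2 & 1 & none & neither\\
VI & 1 & 3 & 1 & one & neither\\
\hline
\end{tabular}
\end{table}

\begin{theorem}[Classification of equivariant universal approximation]\label{thm:main}
For a finite connected acyclic quiver $Q$, the following are equivalent.
\begin{enumerate}
\item[(1)] For all $X,Y$ there is an architecture whose networks are dense in $\EqvCont(X,Y)$ for every continuous nonpolynomial activation.
\item[(2)] For all $X,Y$, the polynomial equivariant maps are dense in $\EqvCont(X,Y)$.
\item[(3)] For all $X,Y$, the elements of $\EqvCont(X,Y)$ that are locally Lipschitz or definable in an o-minimal expansion of the real field form a dense subset.
\item[(4)] The constant representation $\one$ is preprojective or preinjective.
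\item[(5)] $Q$ or $Q^\op$ has one of the shapes I--VI.
\end{enumerate}
If $Q^\op$ has one of these shapes, the architecture can be chosen so that every $\Phi\in\EqvCont(X,Y)$ equals $\sum_j\Gamma_jg_j$ for some continuous functions $g_j$.
\end{theorem}

Condition (3) covers all continuous networks built from arithmetic operations, ReLU, sigmoid, softmax and normalization, since the real exponential field is o-minimal \cite{Wilkie}. It also covers the networks of \cite{CENN} with locally Lipschitz scalar channels. So when (4) fails, changing the architecture within these classes cannot help.

\paragraph{Proof outline of Theorem~\ref{thm:main}.}
Approximating the $g_j$ by polynomials gives (1)$\Rightarrow$(2), and (2)$\Rightarrow$(3) is immediate.

\emph{Step 0 (Functional equations).} We regard \eqref{eq:nat} as a system of linear functional equations. An unknown is central if the whole system lies over its domain. A system is dismantlable if, up to retracts, its unknowns can be deleted one by one, each being central when it is deleted.

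\emph{Step 1 (Relations among ridge functions).} We parametrize the linear relations among continuous functions that are polynomial along given subspaces.

\emph{Step 2 (Dismantlable systems).} A central unknown makes the solutions a module over a ring of functions, and it makes the solutions of the transposed system invariant under translations. By induction, the transposed system has an exact finite parametrization and the original system has a dense one.

\emph{Step 3 (Flag systems).} We introduce systems governed by three chains of subspaces, and dismantle six classes of them by two reduction rules.

\emph{Step 4 (The six shapes).} The equations \eqref{eq:nat} for shapes I--VI reduce to these six classes. Transposition handles the opposite quivers. This gives (5)$\Rightarrow$(1) and the exact representation.

\emph{Step 5 (Obstructions).} On cycles and on ten kinds of trees, equivariance can force $g(2s)=-\frac32g(s)$. This equation has nonzero continuous solutions, none of them locally Lipschitz or definable. On these quivers (3) and (4) both fail.

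\emph{Step 6 (Enumeration).} A quiver that avoids the obstructions satisfies (5). Hence (3)$\Rightarrow$(5) and (4)$\Rightarrow$(5).

\emph{Step 7 (The constant representation).} Reflection functors give (5)$\Rightarrow$(4).

\section{Conclusion}\label{sec:conc}

On quivers, universal approximation does not require an averaging operator. It is decided by the position of the constant representation, and it can hold even when the feature functors are too numerous to classify. When it holds, the proof constructs the architecture from the transport matrices. When it fails, the obstruction is a one-variable scaling equation.

The theorem concerns finite-dimensional features and categories without relations. We have not classified general posets or monoids, and we give no approximation rates. Our networks use polynomial gates; we do not claim that the scalar gates of \cite{CENN} suffice.

\appendix

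\section{Proof of the Classification Theorem}\label{app:proof}

We use two standard facts of linear algebra. Two chains of subspaces have a common adapted basis; in particular, there is a projection onto any given subspace that preserves a given chain. A representation of a path is a direct sum of interval representations \cite{Gabriel}.

\subsection{Proof Step 0}

An \emph{operator} $\delta$ sends a finite family of functions $f_i:P_i\to\R$ to a finite family of functions $(\delta f)_e:L_e\to\R$. Each $(\delta f)_e$ is a finite sum of terms $c\,f_i\circ q$, with $c\in\R$ and a linear \emph{substitution} $q:L_e\to P_i$. We identify $\delta$ with the \emph{system} $\delta f=0$, which has unknowns $f_i$ and equations indexed by $e$. Vector-valued unknowns are split into coordinates. The symbols $\ker\delta$ and $\im\delta$ refer to continuous functions.

The \emph{transpose} $\delta^\T$ acts on families $m_e:L_e^*\to\R$. Each term $c\,f_i\circ q$ of $(\delta f)_e$ contributes $c\,m_e\circ q^*$ to $(\delta^\T m)_i:P_i^*\to\R$. Transposition reverses composition.

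A \emph{ridge map} has the form $\Gamma g=(\sum_qp_{i,q}\cdot g\circ q)_i$, where $g\in C(M)$, the $q:P_i\to M$ are finitely many linear maps, and the $p_{i,q}$ are polynomials. It is a \emph{generator} of $\delta$ if $\delta\Gamma g=0$ for all $g$. Gated layers are the generators of \eqref{eq:nat}. For distinct linear maps $q$ and polynomials $p_q$,
\begin{equation}\label{eq:indep}
\textstyle\sum_qp_q\cdot g\circ q=0\text{ for all continuous }g\quad\Longrightarrow\quad p_q=0\text{ for all }q,
\end{equation}
because the points $qx$ are distinct for generic $x$.

A \emph{formal solution} of a system is a solution in arbitrary functions after all spaces and substitutions have been tensored with some $\R^n$. We call $\delta$ a \emph{retract} of $\delta'$ if there are operators $\mathsf a,\mathsf b$ such that $\mathsf a$ maps formal solutions of $\delta$ to those of $\delta'$, $\mathsf b$ does the converse, and $\mathsf{ba}f=f$ for every formal solution $f$ of $\delta$. All retractions below rest on identities between linear maps. These survive tensoring, so we suppress $\R^n$ when verifying them.

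\begin{lemma}[Retracts]\label{lem:retract}
In this situation there are operators $\mathsf a_1,\mathsf b_1,\mathsf h,\theta$ with
\[
\delta'\mathsf a=\mathsf a_1\delta,\qquad\delta\mathsf b=\mathsf b_1\delta',\qquad 1=\mathsf b_1\mathsf a_1+\delta\mathsf h+\theta,\qquad\theta\delta=0.
\]
\end{lemma}

\begin{proof}
Suppose an operator $\eta$, with one output function on a space $L$, kills all formal solutions of $\delta$. Tensor with $L^*$, so that $f_i$ is a function on $\Hom(L,P_i)$. The finitely supported functional $f\mapsto(\eta f)(\mathrm{id}_L)$ vanishes whenever all the functionals $f\mapsto(\delta f)_e(r)$, $r\in\Hom(L,L_e)$, vanish. It is therefore a finite linear combination of them. This says that $\eta=\eta_1\delta$ for an operator $\eta_1$.

Applying this to each component of $\delta'\mathsf a$, $\delta\mathsf b$ and $1-\mathsf{ba}$ gives $\mathsf a_1$, $\mathsf b_1$ and $\mathsf h$ with $1-\mathsf{ba}=\mathsf h\delta$. Put $\theta=1-\mathsf b_1\mathsf a_1-\delta\mathsf h$. Then $\theta\delta=\delta-\delta\mathsf{ba}-\delta(1-\mathsf{ba})=0$.\qed
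\end{proof}

\begin{definition}[Dismantlable systems]
An unknown $\nu:P\to\R$ is \emph{central} if there are linear maps $\tau_i:P_i\to P$ and $\tau_e:L_e\to P$ such that $\tau_iq=\tau_e$ for every term $c\,f_i\circ q$ of every equation $e$, and the map belonging to $\nu$ is the identity. To \emph{delete} an unknown is to replace it by zero. The \emph{dismantlable} systems form the smallest class that contains the systems without unknowns, is closed under retracts, and contains every system with a central unknown whose deletion leaves a dismantlable system.
\end{definition}

A disjoint union of dismantlable systems is dismantlable, since the maps $\tau$ can be extended by zero.

\subsection{Proof Step 1}

Let $K\subseteq H$ be spaces, and let $W$ be a finite-dimensional translation-invariant space of vector-valued polynomials on $K$. The \emph{basic space} $E(K,W)$ consists of the continuous maps $u$ on $H$ such that $u(t+\cdot)|_K\in W$ for all $t\in H$. Given a complement $K'$ of $K$ and a basis $(p_r)$ of $W$, its elements are exactly the maps
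\begin{equation}\label{eq:basic}
u(y+y')=\textstyle\sum_rp_r(y)g_r(y')\qquad(y\in K,\ y'\in K')
\end{equation}
with continuous $g_r$. Thus a basic space is a finite sum of images of ridge maps.

\begin{lemma}[Relations among ridge functions]\label{lem:ridge}
Let $\lambda_1,\dots,\lambda_n$ be linear functionals on the value spaces. Then
\[
U=\Big\{(u_j)\in\textstyle\prod_{j=1}^nE(K_j,W_j):\ \sum_j\lambda_ju_j=0\Big\}
\]
is a finite sum of basic spaces.
\end{lemma}

\begin{proof}
We use induction on $n$ and, for fixed $n$, on the codimension of $\bigcap_jK_j$. If all $K_j$ coincide, then $U$ is basic. Otherwise renumber and choose $e\in K_n\setminus\bigcap_jK_j$. By induction, $U_0=\{u\in U:u_n=0\}$ is a finite sum of basic spaces $F_s=E(K'_s,W'_s)$. Let $d$ exceed the degrees of all polynomials in $W_n$ and in the $W'_s$.

Choose $\varphi\in C_c^\infty(\R)$ with integral $1$ and vanishing moments of orders $1,\dots,d$. For $u\in U$ put $\tilde u(t)=\int u(t+se)\varphi(s)\,ds$. Since $U$ is closed and translation invariant, it contains $\tilde u$ and $\partial_e^d\tilde u$. Since $u_n$ has degree less than $d$ along $e$, both $u-\tilde u$ and $\partial_e^d\tilde u$ lie in $U_0$.

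Write $\partial_e^d\tilde u=\sum_sv_s$ with $v_s\in F_s$. If $e\notin K'_s$, use \eqref{eq:basic} with a complement containing $e$ and integrate $d$ times, obtaining $w_s\in F_s$ with $\partial_e^dw_s=v_s$. If $e\in K'_s$, then $v_s$ has degree less than $d$ along $e$, and we put $w_s=0$. Hence $\tilde u-\sum_sw_s$ is a polynomial of degree less than $2d$ on every line parallel to $e$.

Thus $U=U_0+U'$, where $U'$ consists of the elements of $U$ with this last property. The elements of $E(K_j,W_j)$ with this property form a basic space for $K_j+\R e$. So $U'$ has the same form as $U$, with a larger intersection of subspaces, and induction applies.\qed
\end{proof}

\subsection{Proof Step 2}

\begin{proposition}[Dismantlable systems]\label{prop:dis}
If $\delta$ is dismantlable, then:
\begin{enumerate}
\item[(i)] $\ker\delta^\T$ is the sum of the images of finitely many generators;
\item[(ii)] $\im\delta=\ker T$ for some operator $T$;
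\item[(iii)] the images of finitely many generators span a dense subspace of $\ker\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
The claims are trivial without unknowns. They pass to retracts by Lemma~\ref{lem:retract}: we have $\ker\delta^\T=\mathsf a_1^\T\ker\delta'^\T+\im\theta^\T$ and $\ker\delta=\mathsf b\ker\delta'$, and $m\in\im\delta$ if and only if $\mathsf a_1m\in\im\delta'$ and $\theta m=0$.

Now let $\nu:P\to\R$ be central. Write $\delta(\nu,f)=\gamma\nu+\delta_0f$, where $(\gamma\nu)_e=c_e\,\nu\circ\tau_e$, and assume the claims for $\delta_0$.

\smallskip\emph{(i) Exact parametrization.}
We have $\ker\delta^\T=\ker\delta_0^\T\cap\ker\gamma^\T$, where
\[
(\gamma^\T m)(t)=\textstyle\sum_ec_e\,m_e(\tau_e^*t)\qquad(t\in P^*).
\]
Take generators $\Gamma_j$, defined on $C(M_j)$, whose images sum to $\ker\delta_0^\T$. The \emph{slope} of a term $p\cdot g\circ q$ in component $e$ is the map $q\tau_e^*:P^*\to M_j$. Applying $\delta_0^\T$ preserves slopes, defined in the same way using $\tau_i^*$. By \eqref{eq:indep}, the terms of each slope therefore form a generator. So we may assume that all terms of $\Gamma_j$ have one slope $\beta_j$.

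Let $\rho_j(t)$ replace each coefficient $p$ in component $e$ by $p(\cdot+\tau_e^*t)$. The translation $(m_e)\mapsto(m_e(\cdot+\tau_e^*t))$ preserves $\ker\delta_0^\T$ and sends $\Gamma_j(g(\cdot-\beta_jt))$ to $(\rho_j(t)\Gamma_j)g$. Hence the $\rho_j(t)\Gamma_j$ span a finite-dimensional space $G_j$ of generators, on which $\rho_j$ is a polynomial representation of the additive group $P^*$.

Using a basis of $G_j$, a function $g_j\in C(M_j,G_j)$ gives an element of $\ker\delta_0^\T$. Every $m\in\ker\delta_0^\T$ arises from such a tuple $(g_j)$, and then
\begin{equation}\label{eq:top}
(\gamma^\T m)(t)=\textstyle\sum_j\lambda_ju_j(t),\qquad u_j(t)=\rho_j(t)\,g_j(\beta_jt).
\end{equation}
Here $\lambda_j(\Gamma)$ is the sum of the numbers $c_e\,p(0)$ over all terms of $\Gamma$.

The map $u_j$ satisfies $u_j(t+y)=\rho_j(y)u_j(t)$ for $y\in\ker\beta_j$, and this condition defines a basic space. Conversely, choose a linear $\sigma_j$ with $\beta_j\sigma_j\beta_j=\beta_j$. The functions $g_j$ that yield a given element $u_j$ of this basic space are exactly
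\[
g_j(s)=\rho_j(-\sigma_js)\,u_j(\sigma_js)+h_j(s)-h_j(\beta_j\sigma_js),\qquad h_j\in C(M_j,G_j).
\]
By Lemma~\ref{lem:ridge}, the tuples $(u_j)$ with $\sum_j\lambda_ju_j=0$ form a finite sum of images of ridge maps. Substituting these formulas proves (i).

\smallskip\emph{(ii) Equations for the image.}
Let $\im\delta_0=\bigcap_s\ker T_s$, where each $T_s$ has one output function, on a space $N_s$. Group the terms $c\,m_e\circ r$ of $T_s$ according to the map $\tau_er:N_s\to P$. By \eqref{eq:indep}, each group kills $\im\delta_0$. So we may assume that this map is the same, say $\omega_s$, for all terms of $T_s$. After rescaling, $T_s\gamma\nu=\epsilon_s\,\nu\circ\omega_s$ with $\epsilon_s\in\{0,1\}$.

Now $m\in\im\delta$ if and only if some continuous $\nu$ satisfies $T_sm=\epsilon_s\,\nu\circ\omega_s$ for all $s$. This requires $T_sm=0$ when $\epsilon_s=0$, and
\[
(T_sm)(y)=(T_{s'}m)(y')\qquad\text{when }\epsilon_s=\epsilon_{s'}=1\text{ and }\omega_sy=\omega_{s'}y'.
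\]
These conditions are given by an operator. They are also sufficient. Indeed, they define a continuous function on the finite union of subspaces $\Sigma=\bigcup_{\epsilon_s=1}\omega_s(N_s)$, and Tietze's theorem extends it to $P$.

\smallskip\emph{(iii) Density.}
By the preceding argument, the $\nu$-components of the elements of $\ker\delta$ form the closed ideal $I$ of continuous functions vanishing on $\Sigma$. We claim that finitely many polynomial solutions $\Psi_r$ of $\delta$ have $\nu$-components $\nu_r$ without a common zero outside $\Sigma$.

The pairing $\langle f,m\rangle=(f(\partial)m)(0)$ between polynomials on a space and on its dual is perfect in each degree. Operators preserve degrees and are adjoint to their transposes. So a polynomial $\nu$ extends to a polynomial solution as soon as $\nu(\partial)\gamma^\T m=0$ for all polynomial $m\in\ker\delta_0^\T$. In \eqref{eq:top}, each $u_j$ is polynomial along $\ker\beta_j$, of degree less than some fixed $d$. Let $I_j$ be the ideal of polynomials on $P$ generated by the linear forms in $\ker\beta_j$. Differentiating in the sense of distributions, we see that every $\nu\in\prod_{\lambda_j\ne0}I_j^d$ extends.

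The zero set of $I_j$ is $\im\beta_j^*$. It remains to show that this lies in $\Sigma$ when $\lambda_j\ne0$. Choose $\Gamma\in G_j$ with $\lambda_j(\Gamma)=1$, and replace each of its coefficients $p$ by $p(0)$. By \eqref{eq:indep}, the resulting operator $\Gamma_0$ satisfies $\delta_0^\T\Gamma_0=0$. Also $\gamma^\T\Gamma_0g=g\circ\beta_j$. Transposing gives $\Gamma_0^\T\delta(\nu,f)=\nu\circ\beta_j^*$. Hence all functions in $I$ vanish on $\im\beta_j^*$, which proves the claim.

By centrality, each map $g\mapsto(g\circ\tau)\Psi_r$ is a generator of $\delta$. Let $D$ be the sum of their images. The $\nu$-components of $D$ include every continuous $\nu$ whose support misses $\Sigma$: take $g_r=\nu\nu_r/\sum_{r'}\nu_{r'}^2$. They are therefore dense in $I$. The map $\ker\delta\to I$ is a continuous surjection of Fr\'echet spaces, hence open, and its kernel is $\ker\delta_0$. So $D+\ker\delta_0$ is dense in $\ker\delta$. Claim (iii) for $\delta_0$ finishes the proof.\qed
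\end{proof}

\subsection{Proof Step 3}

An unknown on a quotient $Z/W$ is also regarded as a function on $Z$. We call $W$ its \emph{kernel}.

\begin{definition}[Flag systems]
Fix a space $Z$ with chains
\[
0=V_0\subseteq\dots\subseteq V_k,\qquad 0=K_0\subseteq\dots\subseteq K_l,\qquad A_1\supseteq\dots\supseteq A_m,
\]
and finite chains $\mathcal B$ and $\mathcal C$ of subspaces containing $V_k$ and $K_l$, respectively. A subspace $S$ is \emph{large} if it contains $V_k+K_l$. In a \emph{flag system}, each main unknown has an index $(i,j)$ and kernel $V_i+K_j$. An \emph{ordinary} equation says that a linear combination of main unknowns vanishes on $S$, $B\cap S$ or $C\cap S$, with $S$ large, $B\in\mathcal B$ and $C\in\mathcal C$. A \emph{pendant} equation says the same on some $A_s\cap S$.

The system may also have a \emph{$V$-tail}. This is a set of further unknowns and equations, whose spaces carry linear maps $\tau$ to $Z/V_k$ that commute with the substitutions. A main unknown $f$ may occur in it only as $f\circ\tau$, and only if its index is $(k,j)$ for some $j$. The tail must be dismantlable once the main unknowns are deleted. A \emph{$K$-tail} is defined symmetrically.
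\end{definition}

We will use the following observation. Suppose the main unknowns of a system have nested kernels, its equations lie on arbitrary subspaces of $Z$, and it has at most one tail, over $Z/W$, involving only main unknowns whose kernels contain $W$. Then an unknown with the largest kernel is always central, so the system is dismantlable. We call it a \emph{nested} system.

\begin{lemma}[Derivation]\label{lem:derive}
(a) A flag system with $m=0$ is dismantlable.

(b) Let $m\ge1$. Assume $K_{l-1}\subseteq V_k$ if there is a $V$-tail, and $V_{k-1}\subseteq K_l$ if there is a $K$-tail. Then the system is dismantlable provided a \emph{derived system} of the following form is.
\begin{itemize}
\item Its main unknowns have indices $(i,j)\ne(k,l)$ and kernels $A_1\cap(V_i+K_j)$.
\item It has equations on the spaces $A_s\cap S$. It also has equations among unknowns of a single index $(i,j)$, on the spaces $S$, $(B+K_j)\cap S$ and $(C+V_i)\cap S$.
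\item Each original tail becomes a tail over $Z/(A_1\cap V_k)$ or $Z/(A_1\cap K_l)$, involving only main unknowns with that kernel.
\end{itemize}
\end{lemma}

\begin{proof}
Choose a basis adapted to the chains $\{V_i\}\cup\mathcal B$ and $\{K_j\}\cup\mathcal C$. Let $\pi_{ij}$ be the coordinate projection with kernel $V_i+K_j$. It preserves both chains. It also preserves every large $S$, since $\pi_{ij}x-x\in S$. For a main unknown $f$ put
\[
f^{ij}=f\pi_{ij}-f\pi_{i+1,j}-f\pi_{i,j+1}+f\pi_{i+1,j+1},
\]
omitting terms whose indices are out of range. Then $f=\sum f^{ij}$, and $f^{ij}$ is a function on $Z/(V_i+K_j)$. If $f$ has index $(i',j')$, then $f^{ij}=0$ unless $i\ge i'$ and $j\ge j'$. For each fixed $(i,j)$, the functions $f^{ij}$ obtained from a solution satisfy the ordinary equations.

The system is thus a retract of the system with unknowns $f^{ij}$, $i\ge i'$, $j\ge j'$, in which the ordinary equations are imposed on each index separately, and the pendant and tail equations are imposed on the sums. The unknowns of index $(k,l)$ are central, since all spaces map to $Z/(V_k+K_l)$. Delete them.

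If $m=0$, what remains is a disjoint union of nested systems. There is one for the indices $(k,j)$ with the $V$-tail, one for the indices $(i,l)$ with the $K$-tail, and one for each other index. This proves (a).

For (b), let $W=V_i+K_j$. An equation on $U\cap S$ among unknowns with kernel $W$ is equivalent to the same equation on $(U\cap S)+W=(U+W)\cap S$. Make this replacement in all ordinary equations. Then replace each kernel $W$ by $A_1\cap W$. To pass back, choose a linear section $\sigma_W$ of $Z/(A_1\cap W)\to Z/W$ that sends the class of each $a\in A_1$ to the class of $a$. Composition with $\sigma_W$ fixes the original functions and preserves the enlarged ordinary equations. It does not change values on $A_1$, so it preserves the pendant equations. By assumption, a tail involves only one kernel $W$, and we replace its maps $\tau$ by $\sigma_W\tau$. This exhibits the system as a retract of a derived system.\qed
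\end{proof}

Note that $S$, $A_1$, $B+K_l$ and $C+V_k$ contain all derived kernels. They will be large in the derived systems below.

\begin{lemma}[Passing to a quotient]\label{lem:quot}
Consider a flag system with $l,m\ge1$, with $K_1\subseteq A_m$, and without a $K$-tail. It is dismantlable provided a certain flag system on $Z/K_1$ is. The latter has the image chains, with $l$ decreased by one, and has a $V$-tail only if the original system does.
\end{lemma}

\begin{proof}
Choose a projection $\pi$ with kernel $K_1$ that preserves $\{V_i\}\cup\mathcal B$. It also preserves every subspace containing $K_1$. Hence it preserves all kernels, and the domains of all ordinary and pendant equations. The families $f^+=f\pi$ and $f^-=f-f\pi$ therefore satisfy these equations separately, and $f^-=0$ unless $f$ has index $(i,0)$. So the system is a retract of the system in the $f^+$ and these $f^-$, with the tail equations imposed on the sums.

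The $f^+$ form a flag system on $Z/K_1$. Once they are deleted, the $f^-$ and the old tail form a nested system. If there is no tail, this nested system is disjoint from the $f^+$. Otherwise all its spaces map to $Z/(V_k+K_1)$, and it is a $V$-tail for the $f^+$.\qed
\end{proof}

\begin{proposition}[Six classes of flag systems]\label{prop:flag}
A flag system is dismantlable in each of the following cases.
\begin{enumerate}
\item[I.] $m=0$.
\item[II.] $l=1$, $k\ge1$ and $V_{k-1}\subseteq K_1$.
\item[III.] $m=l=1$, $\mathcal C=\emptyset$, and there is no $K$-tail.
\item[IV.] $m=1$, $k=2$, $l\ge1$, $K_{l-1}\subseteq V_2$, and there is no $K$-tail.
\item[V.] $m=k=2$, $l=1$, $\mathcal C=\emptyset$, and there are no tails.
\item[VI.] $m=l=1$, $k=3$, $\mathcal C=\{C\}$, and there are no tails.
\end{enumerate}
\end{proposition}

\begin{proof}
Case I is Lemma~\ref{lem:derive}(a). In the other cases we apply Lemma~\ref{lem:derive}(b) and arrange the derived system as a flag system. Put $D_i=A_1\cap V_i$ and $R_i=A_1\cap(V_i+K_1)$.

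\emph{Case II.} The derived kernels are the $D_i$ and $A_1\cap K_1$, and $C+V_i=C$ for $i<k$. So the derived system is again in Case II, with $m$ decreased by one. After $m$ steps we reach Case I.

\emph{Case III.} The derived system has the chains $(D_i)_{i\le k}$, with $\mathcal B$ above, and $(R_i)_{i<k}$. It has no pendant equations, so it is in Case I.

\emph{Case IV.} Put $E_j=A_1\cap K_j$ and $F_j=A_1\cap(V_1+K_j)$. The derived kernels form the chains
\[
F_0\subseteq\dots\subseteq F_{l-1}\subseteq D_2,\qquad E_1\subseteq\dots\subseteq E_l\subseteq F_l.
\]
The first has $\mathcal B$ above it, because $B+K_j=B$ for $j<l$, and it carries the tail. The second has $\{C+V_1:C\in\mathcal C\}$ above it. We take $\mathcal C$ as the new pendant chain. If it is empty, we are in Case I. Otherwise its members contain $E_l$, so $l$ applications of Lemma~\ref{lem:quot} take us to $Z/E_l$. Since $F_{l-1}\subseteq F_l$, the resulting system is in Case II.

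\emph{Case V.} Take $R_0\subseteq R_1$ as the first chain and $D_1\subseteq D_2$, with $\mathcal B$ above, as the second. The only pendant space is $A_2$. Since $D_1\subseteq R_1$, this is Case IV.

\emph{Case VI.} The derived system has the chain $D_1\subseteq D_2\subseteq D_3$ with $\mathcal B$ above, and the chain $R_0\subseteq R_1\subseteq R_2$ with $C+V_2$ above. Its pendant chain is $C'\supseteq C$, where $C'=C+V_1$. Since $R_0\subseteq C$, Lemma~\ref{lem:quot} lets us pass to $Z/R_0$, where we keep the same names.

Derive once more, using $R_1\subseteq C'$ and $D_2\subseteq R_2$. With $D_i'=C'\cap D_i$, the new kernels are
\[
D_i',\qquad C'\cap(D_i+R_1)=D_i'+R_1,\qquad R_2'=C'\cap R_2.
\]
The spaces $C+V_2+D_i$ contain $C'$, so they are now large. Equations on $(B+R_1)\cap S$ involve only unknowns whose kernels contain $R_1$, so they can be imposed on $B\cap S$ instead. We obtain a flag system with first chain $R_1\subseteq R_2'$, second chain $D_1'\subseteq D_2'\subseteq D_3'$ with $\mathcal B$ above, and the single pendant space $C$. Since $D_2'\subseteq R_2'$, this is Case IV.\qed
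\end{proof}

\subsection{Proof Step 4}

\begin{lemma}[The six shapes are dismantlable]\label{lem:shapes}
If $Q$ has one of the shapes I--VI, then \eqref{eq:nat} is dismantlable for all $X,Y$.
\end{lemma}

\begin{proof}
Put $Z=X_o$, and decompose $X$ into intervals along each arm. On the union of the three arms this gives $X=X'\oplus X''$ with $X''_o=0$, where the inward maps of $X'$ are injective and its outward maps are surjective. Let $\pi$ be the projection onto $X'$. We have $X'_v=U_v/W_v$ with $W_v\subseteq U_v\subseteq Z$. Moving away from $o$, an outward arrow enlarges $W_v$ and an inward arrow shrinks $U_v$. Thus arm $\mathsf B$ gives the $V_i$ and $\mathcal B$, arm $\mathsf C$ gives the $K_j$ and $\mathcal C$, and arm $\mathsf A$ gives the $A_s$.

Introduce unknowns $\phi_v:Z/W_v\to Y_v$ for $v$ on the arms, and $\psi_v:X_v\to Y_v$ for all $v\ne o$. Set $\psi_o=0$, and set $\phi_v=0$ off the arms. Impose three sets of equations:
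\begin{itemize}
\item the restrictions of the $\phi_v$ to $X'_v$ are natural along the arms;
\item the $\psi_v$ are natural along the arms;
\item the sums $\Phi_v=\phi_v\pi+\psi_v$ are natural along the arrows of the attached trees.
\end{itemize}
System \eqref{eq:nat} is a retract of this one. Indeed, given $\Phi$, put $\psi_v=\Phi_v-\Phi_v\pi$ on the arms and $\psi_v=\Phi_v$ elsewhere, and let $\phi_v$ be $\Phi_v$ composed with a linear retraction $Z/W_v\to X'_v$.

The $\phi_v$ form a flag system. Consider the $\psi_v$ on one arm and its tree. If there is no tree, they form a disjoint system. If there is a tree, say on $\mathsf B$, their spaces map compatibly to $Z/V_k$ through $\pi$. With the $\phi_v$ deleted, their solutions are the natural maps into the largest subrepresentation $Y'$ of $Y$ supported on this arm and tree, away from $o$. Their system is therefore a retract of \eqref{eq:nat} for a quiver of shape I with target $Y'$. If the latter is dismantlable, they form a tail or a disjoint dismantlable system, and Proposition~\ref{prop:flag} applies.

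It remains to settle shape I, which we do by induction on $\dim Y$. If $Y$ is nonzero at some vertex of the path, take that vertex as $o$. Then $\dim Y'<\dim Y$, and the argument above applies. If $Y$ vanishes on the path, delete the unknowns in order of increasing distance from the path. Each is central at its turn, by means of the transport maps from its subtree.\qed
\end{proof}

If $Q$ has one of the shapes, Lemma~\ref{lem:shapes} and Proposition~\ref{prop:dis}(iii) give finitely many gated layers whose images span a dense subspace.

Suppose instead that $Q^\op$ has one of the shapes, and let $\delta$ be the system \eqref{eq:nat} on $Q$. The unknowns and equations of $\delta^\T$ live on the spaces $X_a^*$, and its substitutions are identities or maps $X(u)^*$. The functions on the spaces $X_a^*$ form a representation $\mathcal F$ of $Q$ by pullback. Let $N$ be the representation of $Q$ with one generator for each unknown of $\delta^\T$ and one relation for each equation. It is finite-dimensional because $Q$ is acyclic. Solutions of $\delta^\T$ correspond to morphisms $N\to\mathcal F$, that is, to natural maps $X^*\to N^*$ over $Q^\op$. Both directions of this correspondence are given by operators. By Lemma~\ref{lem:shapes}, $\delta^\T$ is dismantlable. Proposition~\ref{prop:dis}(i) now writes $\ker\delta=\EqvCont(X,Y)$ as the sum of the images of finitely many gated layers. This is the last assertion of the theorem.

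In both cases the maps $\Gamma_j$ are continuous. Perceptrons with a continuous nonpolynomial activation are dense in the continuous functions, uniformly on compact sets \cite{LLPS}. This proves (5)$\Rightarrow$(1).

\subsection{Proof Step 5}

Consider a tree with a centre $o$. For arrows $w,w'$, write $w\preceq w'$ if $w$ lies on the path from $o$ to the far end of $w'$.

\begin{definition}[Winding words]
Let $(w_r)_{r\in\mathbb Z}$ be a sequence of arrows of even period $N$. Suppose that $w_r$ is outward for odd $r$ and inward for even $r$, and that consecutive arrows lie in different branches at $o$. Place two tokens at an odd position $p$ and an even position $h$, with $p<h<p+N$. A token may jump over a neighbouring position $r$ if the arrow under the other token is not $\preceq w_r$. The sequence is a \emph{winding word} if jumps lead from some $(p,h)$ to $(p+N,h+N)$.
\end{definition}

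The rules are symmetric in the two tokens. So a winding word for a tree gives, after a shift by one, a winding word for the opposite tree.

Table~\ref{tab:words} lists ten winding words, starting at position $1$. The letters $b_1,b_2,\dots$ are the outward arrows of arm $\mathsf B$, and $B_1,B_2,\dots$ are its inward arrows, each numbered from $o$. Other arms are named likewise, and row 1 has four arms. The letters $B',B''$ denote two inward leaf arrows at the far end of $\mathsf B$, and similarly for $C',C''$. Each row stands for all trees that have exactly the arrows occurring in its word. The relative order of inward and outward arrows on an arm plays no role in the rules.

The last column gives the initial $p$ and $h$, and then alternately the next $p$ and the next $h$. For instance, row 3 starts at $(1,6)$. The odd token passes $A_1,C$ while the other rests on $A_2$. The even token passes $c,b_1$ while the other rests on $b_2$. Then the odd token passes $A_2$, and the even token passes $b_2$. The other rows are read in the same way.

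\begin{table}[!h]
\centering
\caption{Winding words and winning sequences of positions.}\label{tab:words}
\begin{tabular}{r@{\quad}l@{\quad}l}
\hline
 & \textbf{Word} & \textbf{Positions}\\
\hline
1 & $c\,A\,d\,B$ & $1,4,3,6,5,8$\\
2 & $a\,B\,c\,A\,b\,C$ & $1,4,3,6,5,8,7,10$\\
3 & $c\,A_1\,b_1\,C\,b_2\,A_2$ & $1,6,5,10,7,12$\\
4 & $b_1\,C\,b_2\,A\,c_1\,B\,c_2\,A$ & $3,10,7,14,11,18$\\
5 & $c\,A\,b_2\,C_2\,b_3\,C_1\,b_1\,A$ & $1,6,3,8,5,12,9,14$\\
6 & $b_1\,A\,c_2\,A\,b_1\,C_2\,b_2\,A\,c_1\,A\,b_2\,C_3\,b_2\,C_1$ & $3,12,9,14,11,16,13,20,17,26$\\
7 & $b_4\,C\,b_2\,A\,c\,B\,c\,A\,b_3\,A\,b_1\,C$ & $1,10,3,12,5,14,9,18,13,22$\\
8 & $b_1\,A\,c\,A\,b_1\,C'\,b_2\,C''$ & $3,8,7,14,11,16$\\
9 & $c\,A_2\,b_2\,A_2\,c\,B'\,c\,A_1\,b_1\,A_1\,c\,B''$ & $3,12,9,14,7,16,9,18,15,24$\\
10 & $c\,A\,b_1\,C\,b_3\,C\,b_1\,A\,c\,B'\,c\,A\,b_2\,A\,c\,B''$ & $5,16,13,20,11,22,13,26,21,32$\\
\hline
\end{tabular}
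\end{table}

Call $Q$ \emph{obstructed} if it is not a tree, or if contracting some arrows turns it into a tree of Table~\ref{tab:words} or the opposite of one.

\begin{lemma}[Obstructions]\label{lem:obs}
If $Q$ is obstructed, then (3) and (4) fail.
\end{lemma}

\begin{proof}
Let $R$ be a finite-dimensional commutative real algebra. For each unit $\lambda\in R$ we construct a representation $X^\lambda$ by $R$-modules, a vector $x\in X^\lambda_o$, and an $R$-linear $\xi:X^\lambda_o\to R$ with $\xi(x)=1$, such that:
\begin{enumerate}
\item[(a)] for every natural $\Psi:X^\lambda\to X^\mu$, the function $g(s)=\xi\Psi_o(sx)$ satisfies $g(\lambda s)=\mu g(s)$;
\item[(b)] every continuous solution $g$ of this equation comes from a continuous $\Psi$;
\item[(c)] if $\lambda s=s$, then $sx$ is the value at $o$ of a linear morphism $\one\to X^\lambda$.
\end{enumerate}

\emph{Construction.} If $Q$ is not a tree, put $R$ at all vertices, $\lambda$ on one arrow of an undirected cycle, and $1$ on all other arrows. Then (a)--(c) are immediate. The properties also lift along contractions, by putting identities on the contracted arrows. So assume that $Q$ has a winding word.

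Let $X^\lambda_o$ consist of the sequences $(y_p)_{p\text{ odd}}$ in $R$ with $y_{p+N}=\lambda^{-1}y_p$. To obtain $X^\lambda_v$, discard the coordinates $y_p$ for which $w_p$ lies on the path from $o$ to $v$, and impose $y_{h-1}=y_{h+1}$ for every even $h$ with $w_h$ on that path. These two coordinates are not discarded, since their arrows lie in other branches. Outward arrows act by projections and inward arrows by inclusions.

For even $h$, let $x^h$ be the sequence equal to $1$ at the positions between $h-N$ and $h$. It satisfies all the equations except those at positions congruent to $h$ modulo $N$. Put $g_{p,h}(s)=\Psi_o(sx^h)_p$. We check that a jump over $r$ does not change this function. Let $v$ be the far end of $w_r$.
\begin{itemize}
\item Suppose $h$ jumps to $h'$. The arrows $w_h,w_{h'}$ are not on the path to $v$. So $x^h$ and $x^{h'}$ define compatible elements along this path, and they become equal at $v$. Coordinate $p$ survives along the path because $w_p\not\preceq w_r$. Naturality gives $g_{p,h}=g_{p,h'}$.
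\item Suppose $p$ jumps to $p'$. Since $w_h\not\preceq w_r$, the sequence $x^h$ defines compatible elements along the path to $v$. Coordinates $p$ and $p'$ survive along it and agree on $X^\mu_v$. Naturality gives $g_{p,h}=g_{p',h}$.
\end{itemize}
For the initial $(p,h)$, take $x=x^h$ and $\xi(y)=y_p$. Since $x^{h+N}=\lambda x^h$, we obtain $g(s)=g_{p+N,h+N}(s)=\mu^{-1}g(\lambda s)$, which is (a). For (b), apply $g$ to every coordinate. For (c), note that $sx$ is a constant sequence.

\emph{Failure of (3).} Take $R=\R$, $\lambda=2$ and $\mu=-\frac32$. The continuous function
\[
g(s)=|s|^{\log_2(3/2)}\cos(\pi\log_2|s|),\qquad g(0)=0,
\]
solves $g(2s)=\mu g(s)$. By (b), some $\Phi\in\EqvCont(X^\lambda,X^\mu)$ has $\xi\Phi_o(x)=1$. A locally Lipschitz solution is zero, because $|g(s)|=(\frac32)^n|g(2^{-n}s)|=O((\frac34)^n)$. A definable solution is zero too, because otherwise it changes sign infinitely often. So every $\Psi$ allowed in (3) has $\xi\Psi_o(x)=0$.

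\emph{Failure of (4).} Take $R=\R[\varepsilon]/(\varepsilon^n)$ and $\lambda=\mu=1+\varepsilon$. Let $e_i$ be the projections for a decomposition of $X^\lambda$ into indecomposable real representations. By (a), the real-linear map $s\mapsto\xi e_i(sx)$ commutes with $\varepsilon$, so it is multiplication by some $r_i\in R$. Since $\sum_ir_i=1$, some $r_i$ is a unit. The corresponding summand has dimension at least $n$. By (c) with $s=\varepsilon^{n-1}$, it receives a nonzero morphism from $\one$.

A preinjective representation has nonzero morphisms to only finitely many indecomposables, up to isomorphism \cite[Chapter VIII]{ASS}. As $n$ is arbitrary, $\one$ is not preinjective. The same argument for $Q^\op$ shows that it is not preprojective.\qed
\end{proof}

\subsection{Proof Step 6}

\begin{lemma}[Enumeration]\label{lem:enum}
If $Q$ is not obstructed, then $Q$ or $Q^\op$ has one of the shapes I--VI.
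\end{lemma}

\begin{proof}
The quiver is a tree, and we may replace it by its opposite at any time. A path has shape I. Row numbers refer to Table~\ref{tab:words}.

\emph{Three leaves, all arms of length at least two.}
By row 2, some arm has all its arrows in one direction. We may assume that it is an inward arm $\mathsf A$. If a second arm is inward, $Q$ has shape I. If both other arms are outward, $Q^\op$ has shape I. Otherwise both contain outward arrows, and one of them, $\mathsf C$, also contains an inward arrow. By row 3, $\mathsf B$ has exactly one outward arrow. It therefore has an inward arrow, and by row 3 again $\mathsf C$ has exactly one outward arrow. This is shape II.

\emph{Three leaves, an arm $\mathsf A$ of length one.}
We may assume that $\mathsf A$ is inward. Let $\mathsf B$ have $k$ outward and $i$ inward arrows, and let $\mathsf C$ have $l$ outward and $j$ inward arrows. If $kl=0$, then $Q$ has shape I. If $i=j=0$, then $Q^\op$ has shape I. Exclude these cases.

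Suppose $\min(k,l)=1$, say $l=1$. The cases $k=1$, $k=2$ and $j=0$ give shapes II, IV and III. Otherwise $k\ge3$, and row 5 forces $j=1$. If $k=3$, we have shape VI. If $k\ge4$, row 7 forces $i=0$, and $Q^\op$ has shape II.

Suppose $k,l\ge2$. By row 4 we may assume $i=0$, so $j\ge1$. If $j=1$, then $Q^\op$ has shape II. If $j\ge2$, row 5 forces $k=2$ and row 6 forces $j=2$. Then $Q^\op$ has shape V.

\emph{At least four leaves.}
Call four arrows \emph{independent} if none lies between two of the others. Contracting all other arrows gives a star, and by row 1 the number of its outward arrows is not $2$. Any two independent sets are connected by replacing one arrow at a time: first move each arrow out to a leaf, then exchange leaves. Each replacement changes this number by at most one. After passing to $Q^\op$ if necessary, we therefore have:
\begin{equation}\label{eq:star}
\text{every independent set has at most one outward arrow.}
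\end{equation}

Suppose first that, at every vertex of degree at least three, at most one branch contains an arrow pointing away from that vertex. Start at such a vertex $z$. If it has no such branch, or if that branch is a path, we have shape I. Otherwise follow the branch to the next vertex $z'$ of degree at least three. If an arrow between $z$ and $z'$ points towards $z$, then all other branches at $z'$ point towards $z'$, and we have shape I. If not, repeat the argument from $z'$. The search never turns back, so it ends in shape I.

Now suppose that a vertex $o$ of degree at least three has two branches $\mathsf B,\mathsf C$ containing outward arrows. By \eqref{eq:star}, it has exactly one further branch $\mathsf A$, and $\mathsf A$ is a path. So one of the other two, say $\mathsf B$, contains a vertex of degree at least three. By \eqref{eq:star} again, $\mathsf A$ is inward, and all arrows beyond the first such vertex of $\mathsf B$ are inward. The latter also holds for $\mathsf C$ if it branches. Thus $Q$ consists of three arms with inward trees, with parameters $m,k,l\ge1$, and the tree on $\mathsf B$ has at least two leaves.

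Row 8, with $\mathsf B$ and $\mathsf C$ exchanged, forces $l=1$. If $k=1$, we have shape II. If $k\ge2$, then $\mathsf C$ does not branch by row 8, and $m=1$ by row 9. For $k=2$ this is shape IV. For $k\ge3$, row 10 shows that $\mathsf C$ has no inward arrow, which is shape III.\qed
\end{proof}

Lemmas~\ref{lem:obs} and~\ref{lem:enum} prove (3)$\Rightarrow$(5) and (4)$\Rightarrow$(5).

\subsection{Proof Step 7 (last step)}

\begin{lemma}[The constant representation]
If $Q$ has one of the shapes I--VI, then $\one$ is preinjective.
\end{lemma}

\begin{proof}
On a Dynkin quiver every indecomposable is preinjective, so assume that $Q$ is not Dynkin. We use reflection functors \cite{BGP,ASS}. Reflecting at a source or sink $v$ reverses the arrows at $v$. It sends an indecomposable other than the simple representation at $v$ to an indecomposable, and preserves preinjectivity in both directions. The dimension $d_v$ is replaced by the sum of the neighbouring dimensions minus $d_v$. On a tree, $\one$ is the only indecomposable with all dimensions equal to one.

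Reflection at a source of degree two preserves $\one$. In shape I, repeated reflection at the interior sources of the path produces a tree with a unique sink. There $\one$ is injective, which settles shape I.

For the other shapes, record the numbers of outward arrows on $\mathsf A,\mathsf B,\mathsf C$ as a triple. Suppose exactly one entry is zero and its arm carries no tree. Perform the following reflections.
\begin{enumerate}
\item Reflect at sources of degree two until the other two arms begin with outward arrows.
\item Reflect along the inward arm from its leaf towards $o$. Its dimensions become zero, and $o$ becomes a source.
\item Reflect at $o$. Its dimension remains $0+1+1-1=1$.
\item Reorient the zero arm, by reflections beyond its first vertex, so that it points away from that vertex. Then reflect at its vertices in order, from the first to the leaf.
\end{enumerate}
All dimensions are now one again. The zero entry has become the length of its arm, and the other two entries have decreased by one. The triples evolve as follows:
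\[
\begin{array}{ll}
\text{II:}&(0,1,1)\to(m,0,0),\\
\text{III:}&(0,k,1)\to(1,k-1,0)\to(0,k-2,1)\to\cdots,\\
\text{IV:}&(0,2,1)\to(1,1,0)\to(0,0,*),\\
\text{V:}&(0,2,1)\to(2,1,0)\to(1,0,1)\to(0,*,0),\\
\text{VI:}&(0,3,1)\to(1,2,0)\to(0,1,2)\to(1,0,1)\to(0,*,0).
\end{array}
\]
In shape II we may assume $m\ge1$. An arm carrying a tree never has the only zero entry, and each sequence reaches a triple with two zeros. At that point the quiver has shape I.\qed
\end{proof}

By duality, $\one$ is preprojective when $Q^\op$ has one of the shapes. This proves (5)$\Rightarrow$(4) and completes the proof of Theorem~\ref{thm:main}.

\section{Specializations for Discrete Structures}\label{app:spec}

\subsection{Hierarchies}

\begin{corollary}[UAT for hierarchies]
Let $Q$ be a rooted tree whose arrows all point towards the root, or all point away from it. Then (1) and (2) hold for arbitrary $X,Y$. In the second case, every continuous equivariant map is exactly $\sum_j\Gamma_jg_j$ for one fixed architecture and suitable continuous $g_j$.
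\end{corollary}

\begin{proof}
In the first case $Q$ has shape I, and in the second case $Q^\op$ does.\qed
\end{proof}

Group symmetry can be added. Suppose a compact group acts continuously and compatibly on $Q$, $X$ and $Y$. Averaging preserves polynomial natural maps. So the polynomial maps equivariant for both the quiver and the group are dense in the continuous ones.

For an example of exact representation, take a root with three children. Let $X$ send $(x,y,t)$ to $(x,t)$, $(y,t)$ and $(x+y,t)$. Let $Y$ send $(x,y)$ to $x$, $y$ and $x+y$. Equivariance says that $f_1(x,t)+f_2(y,t)=f_3(x+y,t)$. The continuous solutions are
\[
f_i(x,t)=x\,g_0(t)+g_i(t),\qquad g_3=g_1+g_2.
\]
Such a solution has finitely many affine pieces only if $g_0$ is constant. This shows why gates are needed in addition to ReLU layers.

\subsection{Sheaves on graphs}

The face poset of a graph without loops is the path category of its subdivision, oriented alternately. Its representations are cellular sheaves or cosheaves \cite{Curry}, and equivariance means commuting with all incidence maps.

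\begin{corollary}[UAT for sheaves on graphs]
The face poset of a finite connected graph without loops satisfies the conditions of Theorem~\ref{thm:main} if and only if the graph is a path.
\end{corollary}

\begin{proof}
A path gives shape I. A cycle in the graph gives an undirected cycle in the quiver. In a tree, three edges at one vertex give row 2 of Table~\ref{tab:words}.\qed
\end{proof}

\subsection{Dynkin and tame quivers}

Condition (4) holds for every Dynkin quiver. For an extended Dynkin quiver it holds exactly when $\one$ has nonzero defect. If $(d_a)$ is the minimal positive imaginary root, this says that
\[
\sum_ad_a\ne\sum_{u:a\to b}d_a.
\]
A star with $r$ inward and $s$ outward arrows is a rooted tree if $\min(r,s)\le1$, and it contracts to row 1 otherwise. Thus universal approximation fails on the tame star with $r=s=2$, and holds on the wild stars with $s=1$ and $r\ge4$.

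\end{document}
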